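# The Laws of Gaussian Saddle Values, with Implications for Spanning Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine all the laws obtained by applying finitely many nested suprema and infima to a tight Gaussian process. Let $q$ map the standard normal quantiles to those of a given law. The law occurs if and only if $q$ is Lipschitz and $q(u)-uq'(u)$ is bounded. It occurs for a centered process if and only if, in addition, $q(u)-uq'(u)$ vanishes at $\pm\infty$ and $q$ has a continuous positive derivative wherever $q\neq0$. More generally, we give an explicit formula for the infimum of the sup norm of the mean over all processes that produce a given law. The matching examples are max-min values of continuous Gaussian processes on the unit square with constant positive variance. They disprove an absolute continuity theorem of Arvanitis, Scaillet and Topaloglou (2018), and show exactly what can replace it in the Gaussian case. We also show that, with three assets, the null limit of their Markowitz spanning statistic can be non-degenerate and still have an atom of mass arbitrarily close to one.

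## 1 Introduction

A set of portfolios spans a larger one if the enlargement benefits no investor in a given class. To test this, one searches over investors and portfolios for an improvement that the smaller set cannot match. The statistic therefore alternates suprema and infima, and the natural candidate for its limit is a saddle value of a Gaussian process. Whether resampled critical values are valid depends on the law of that value.

For a single supremum, much is known. Tsirelson (1975) shows that the law is absolutely continuous beyond the left endpoint of its support. The inequality of Ehrhard (1983) implies that its quantiles are a convex function of the normal quantiles. For centered continuous processes, Talagrand (1984) obtains the tail $\exp(-t^2/2\sigma^2+o(t))$. Rhee and Talagrand (1986) construct Gaussian norms with unbounded densities, and Davydov, Lifshits and Smorodina (1998) give a general account.

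For the upper tail of a single infimum, Hashorva and Novikov (2026) prove that the scaled overshoot is asymptotically exponential. Dębicki, Hashorva and Novikov (2026) obtain the hazard rate $t/\sigma^2+o(1)$ under a full-contact condition on the covariance.

Convexity is lost when the two operations alternate. Anti-concentration bounds are available for min-max values of finite arrays (Peccati and Turchi (2021)), order statistics (Giessing (2023)), and differences of maxima (Belloni, Fang and Shen (2024)). Arvanitis, Scaillet and Topaloglou (2018), henceforth AST, consider general nested optimizations. Their Theorem 1 asserts absolute continuity outside a countable set of levels at which the process degenerates, and their spanning test relies on it. This leads to the question studied here: which laws can a Gaussian saddle value have?

Our first contribution is a complete answer for tight Gaussian processes. We attach an explicit number $\delta(\nu)\in[0,\infty]$ to every law $\nu$ on the line. We prove that a process whose saddle value has law $\nu$ must have a mean of sup norm at least $\delta(\nu)$. We then construct processes that produce exactly $\nu$ and come arbitrarily close to this bound. When $\delta(\nu)=0$, the constructed process is centered. To our knowledge, neither the formula nor the resulting characterizations have appeared before. One consequence is that the hazard rate $t/\sigma^2+o(1)$ holds for every centered saddle value that is positive with positive probability, and that the remainder is otherwise arbitrary.

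Our second contribution concerns spanning. We describe all the non-degenerate, non-negative laws with an atom at zero that a centered saddle value can have. Each is the exact null law of a spanning statistic with general criterion functions. For the Markowitz statistic itself, a three-asset example shows that the bound of AST on the atom fails.

Section 2 states the probabilistic results, Section 3 turns to spanning tests, and Section 4 concludes. The proofs are in the Appendix. Statement numbers from AST refer to their 2018 preprint.

## 2 Probabilistic Results

Let $\Lambda$ be a finite product of sets $\Lambda_i$. As in AST, let $\operatorname{oper}$ be a composition of suprema and infima. The $i$-th operation is taken over a non-empty subset of $\Lambda_i$, which may depend on the preceding variables. The operations need not commute. On bounded functions with the sup norm, $\psi=\operatorname{oper}$ satisfies

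$$
|\psi(x)-\psi(y)|\le\|x-y\|,\qquad \psi(cx)=c\,\psi(x)\quad(c\ge0).
$$

We call any function on a normed space with these two properties a *homogeneous contraction*.

**Assumption 1.** *$X$ is a tight Gaussian process, that is, a Gaussian Borel random element of a separable closed subspace of the bounded functions on $\Lambda$.*

This covers continuous Gaussian processes on compact metric spaces and the limits in Donsker theorems. We call $\xi:=\operatorname{oper}X$ a *saddle value*, and $\|\mathbb EX\|=\sup_\Lambda|\mathbb EX_\lambda|$ the *drift*.

Let $Z$ be standard normal, with cdf $\Phi$ and density $\varphi$. The *normal quantile function* of a law $\nu$ with cdf $F$ is

$$
q(u):=\inf\{t:F(t)\ge\Phi(u)\},
$$

so that $q(Z)$ has law $\nu$. For a Lipschitz function $S$, write

$$
S^\sharp(u):=S(u)-uS'(u).
$$

This is the intercept of the tangent at $u$, and it is defined almost everywhere.

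**Definition 1.** If $q$ is not Lipschitz, set $\delta(\nu):=\infty$. Otherwise, let $a(u)$ and $b(u)$ be the lower and upper limits of $(q(u_2)-q(u_1))/(u_2-u_1)$ as $u_1<u_2$ both tend to $u$. Equivalently, they are the essential lower and upper limits of $q'$ at $u$. With the convention $0/0=1$, set

$$
\delta(\nu):=\max\left\{\ \operatorname*{ess\,limsup}_{|u|\to\infty}|q^\sharp(u)|,\ \ \sup_{u\in\mathbb R}\,|q(u)|\,\frac{b(u)-a(u)}{b(u)+a(u)}\ \right\}. \tag{1}
$$

The first term measures how far the tails are from those of a centered normal law. The second measures local irregularity, weighted by the distance from zero. An atom at $\tau$ forces $\delta(\nu)\ge|\tau|$. A jump of the density by a factor $\rho>1$ at $\tau$ forces $\delta(\nu)\ge|\tau|(\rho-1)/(\rho+1)$.

**Theorem 1.** *Under Assumption 1, if $\operatorname{oper}X$ has law $\nu$, then $\|\mathbb EX\|\ge\delta(\nu)$.*

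**Theorem 2.** *Let $\nu$ be a law on $\mathbb R$, and suppose that $\delta(\nu)<\mu<\infty$ or $\delta(\nu)=\mu=0$. There is a Gaussian process $X$ on $[0,1]^2$, with continuous paths, constant positive variance and $\|\mathbb EX\|\le\mu$, such that*

$$
\max_{\lambda\in[0,1]}\ \min_{\kappa\in[0,1]}X_{\lambda,\kappa}\quad\text{has law }\nu .
$$

Thus, for every law $\nu$, and with $\inf\emptyset=\infty$,

$$
\inf\big\{\|\mathbb EX\|:\ \operatorname{oper}X\text{ has law }\nu\big\}=\delta(\nu),
$$

where $\operatorname{oper}$ is arbitrary and $X$ satisfies Assumption 1. Deeper nesting and dependent parameter sets produce no laws beyond those of a single max-min.

**Corollary 1.** *Let $\nu$ have normal quantile function $q$.*

1. *$\nu$ is the law of a saddle value if and only if $q$ is Lipschitz and $q^\sharp$ is essentially bounded.*
2. *$\nu$ is the law of a saddle value of a centered process if and only if $q$ is Lipschitz, $q$ is $C^1$ with $q'>0$ on $\{q\ne0\}$, and $q^\sharp(u)\to0$ as $u\to\pm\infty$.*

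For example, the uniform law on $[0,1]$ has $q=\Phi$ and $\delta(\nu)=1$, so it is the law of a saddle value. In the centered case, the tail condition can be expressed through the hazard rate.

**Corollary 2.** *Suppose that Assumption 1 holds, $X$ is centered, and $\mathbb P(\xi>0)>0$. Then $\xi$ has a continuous positive density $f$ on $(0,\infty)$ and, for some $\sigma>0$,*

$$
\frac{f(t)}{1-F(t)}=\frac t{\sigma^2}+o(1),\qquad t\to\infty. \tag{2}
$$

*Conversely, for any law with a continuous positive density near $+\infty$, (2) implies $q^\sharp(u)\to0$ as $u\to\infty$.*

We now compare these results with Theorem 1 of AST. The processes of Theorem 2 satisfy the moment and continuity conditions of their Assumption 1, because they are continuous and Gaussian. Their Malliavin derivatives are deterministic and never vanish, because the variance is positive. The exceptional set $\mathcal T$ of that assumption is therefore empty. (We read the inequality that defines $\mathcal T$ as strict, since otherwise no countable set qualifies.) Their theorem then asserts that the law is absolutely continuous.

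This fails already for a centered process, since the point mass at zero has $\delta=0$. With a drift, no countable exceptional set repairs it. Take any law $\nu_0$ on $[-\mu,\mu]$, any $\varepsilon\in(0,1)$, and

$$
\nu=(1-\varepsilon)\nu_0+\varepsilon N(0,1).
$$

The normal component makes $q$ locally Lipschitz. Outside $[-\mu,\mu]$ the density is $\varepsilon\varphi$, so the converse part of Corollary 2 applies to both tails. Hence $q$ is Lipschitz and $\delta(\nu)\le\mu$. An arbitrarily small drift can thus produce a law that is, up to mass $\varepsilon$, a rescaled Cantor law.

The proof of Theorem 1 uses Gaussian symmetrization, an idea of Ehrhard (1983), to replace $\xi$ by a nearly homogeneous function of finitely many normal variables.

Theorem 2 starts from the homogeneous function $\rho\,q(z/\rho)$, whose partial derivatives are $q'$ and $q^\sharp$. At $(Z,1)$ it has law $\nu$, but the constant $1$ is a drift. We replace that constant by the normalized length of a high-dimensional centered Gaussian vector. This perturbs the law. The main work is to remove the perturbation exactly, by infinitely many corrections, while keeping the process continuous.

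## 3 Implications for Spanning Tests

### 3.1 Null Laws

Let $\mathbb K\subseteq\mathbb L$ be sets of prospects, and let $U(z,\lambda,Y)$ evaluate prospect $\lambda$ by criterion $z$ at outcome $Y$. A spanning statistic has the form

$$
\xi_T:=\sup_z\ \sup_{\lambda\in\mathbb L}\ \inf_{\kappa\in\mathbb K}\ \frac1{\sqrt T}\sum_{t=1}^T\big[U(z,\lambda,Y_t)-U(z,\kappa,Y_t)\big]\ \ge0. \tag{3}
$$

Under spanning, its population counterpart is zero. The next result identifies what follows from knowing only that the null limit is a centered saddle value with an atom at zero.

**Proposition 1.** *Let $\nu$ be a law on $[0,\infty)$ with $\nu(\{0\})=p_0\in(0,1)$. The following are equivalent.*

1. *$\nu$ is the law of a saddle value of a centered process.*
2. *On $(0,\infty)$, $\nu$ has a continuous positive density $f$ that satisfies $\liminf_{t\downarrow0}f(t)>0$ and (2) for some $\sigma>0$.*
3. *$\xi_T$ has law $\nu$ for every $T$ in some model where $z\in[0,1]$, $\mathbb K=[0,1]$, $\mathbb L=\mathbb K\cup\{2\}$, and the $U(\cdot,\cdot,Y_t)$ are i.i.d. centered continuous Gaussian processes.*

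The critical value is therefore a strictly decreasing $C^1$ function of the level $\alpha\in(0,1-p_0)$, and no more smoothness can be deduced. The density may be nowhere differentiable, and it may be unbounded at zero. For large $t$, the remainder in (2) may be any continuous function that tends to zero. In particular, the expansion of the derivative of the hazard rate that Dębicki et al. (2026) obtain for full-contact infima does not extend to max-min values.

Part 3 allows general criteria. We do not claim that all these laws occur for Markowitz dominance with finitely many assets.

### 3.2 The Restriction on the Significance Level

The Markowitz statistic of AST is (3) with $U=-(z-\lambda'Y)_+$ for $z\le0$ and $U=(\lambda'Y-z)_+$ for $z>0$. Their test rejects when $\xi_T$ exceeds the $1-\alpha$ quantile of the same statistic over subsamples.

Their Lemma 2 bounds $p_0$ by a number that depends only on $\mathbb K$ and $\mathbb L$. That number is $2/3$ when $\mathbb L$ is the simplex on three assets and $\mathbb K$ is an edge. Their Theorem 2 then asserts asymptotic exactness for every $\alpha<1/3$, provided the limit is non-degenerate.

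**Proposition 2.** *For this pair $(\mathbb K,\mathbb L)$ and every $c\in(0,1]$, there are bounded i.i.d. returns with a non-singular covariance matrix such that $\mathbb K$ Markowitz-spans $\mathbb L$ and*

$$
\xi_T\rightsquigarrow 2^{-1/2}\,(cZ_1-|Z_2|)_+ ,
$$

*where $Z_1,Z_2$ are independent standard normal. At every nominal level, the upper limit of the rejection probability of the subsampling test is at most $\pi^{-1}\arctan c$.*

The atom has mass $1-\pi^{-1}\arctan c$, which tends to one as $c\downarrow0$. So no positive level gives exactness for all non-degenerate nulls of this pair. For $c=0.1$, a nominal 5% test rejects asymptotically less than 3.2% of the time.

## 4 Conclusions

We have characterized the laws of saddle values of tight Gaussian processes, with and without centering, and computed the infimal drift needed for each law. Any further restriction on the null law of a spanning test must use more than its representation as a centered saddle value.

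Two questions remain open. We do not know whether the infimal drift is always attained when $0<\delta(\nu)<\infty$. We also do not know which of the laws in Proposition 1 occur for a given dominance relation and a fixed number of assets.

## 5 Appendix

We use three classical facts. Here $Y$ is a centered Gaussian element of a separable Banach space, and $W$ is a standard normal vector of finite dimension.

**(G1)** $Y$ is distributed as an a.s. convergent series $\sum_iZ_ie_i$, with fixed vectors $e_i$ and independent standard normal $Z_i$. Moreover $\mathbb E\|Y\|^2<\infty$, and $\mathbb P(\|Y\|\le\varepsilon)>0$ for all $\varepsilon>0$ (see Bogachev (1998)).

**(G2)** If $\theta$ is $\sigma$-Lipschitz, the normal quantile function of $\theta(W)$ is $\sigma$-Lipschitz. This is the isoperimetric inequality of Borell (1975) and Sudakov and Tsirelson (1974).

**(G3)** If $A,B$ are Borel sets, $B$ is convex, $\mathbb P(Y\in A)\ge\Phi(u)$ and $\mathbb P(Y\in B)\ge\Phi(v)$, then

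$$
\mathbb P\big(Y\in sA+(1-s)B\big)\ge\Phi\big(su+(1-s)v\big),\qquad 0<s<1.
$$

This is Ehrhard's inequality in the form due to Latała (1996); see Theorem 3.1 in Latała (2002).

We also need some elementary calculus. If $S$ is $C^1$ near $\pm\infty$ and $S^\sharp\to0$ there, integrating $(S(t)/t)'=-S^\sharp(t)/t^2$ gives constants $\sigma_\pm$ such that

$$
S(t)=\sigma_\pm t+o(1),\qquad S'(t)=\sigma_\pm+o(1/|t|),\qquad t\to\pm\infty. \tag{4}
$$

Equip the space of all $S\in C^1(\mathbb R)$ with $S^\sharp\to0$ at $\pm\infty$ with the norm

$$
N(S):=\|S'\|_\infty+\|S^\sharp\|_\infty .
$$

For such $S$, both $S'$ and $S^\sharp$ are uniformly continuous, and $|S(t)|\le N(S)(1+|t|)$. Let $\mathcal R$ be the open subset on which $\inf S'>0$. The identities

$$
(S\circ p)^\sharp=S^\sharp\circ p+(S'\circ p)\,p^\sharp,
\qquad
(r\circ p^{-1})^\sharp\circ p=r-\frac{r'}{p'}\,p=r^\sharp-\frac{r'}{p'}\,p^\sharp \tag{5}
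$$

show that $\mathcal R$ is a group under composition. They also show that, for fixed $r\in\mathcal R$, the two quantities

$$
A(p,r):=\|(r\circ p^{-1})'\|_\infty=\sup\frac{r'}{p'},\qquad B(p,r):=\|(r\circ p^{-1})^\sharp\|_\infty
$$

are $N$-continuous in $p\in\mathcal R$.

Finally, let $S$ be Lipschitz with $S^\sharp$ bounded, and set $\widehat S(t,\rho):=\rho S(t/\rho)$ for $\rho>0$. Varying one argument at a time gives

$$
|\widehat S(t,\rho)-\widehat S(\tilde t,\tilde\rho)|\le\|S'\|_\infty|t-\tilde t|+\|S^\sharp\|_\infty|\rho-\tilde\rho|. \tag{6}
$$

Hence $\widehat S$ extends continuously to $\rho=0$. The extension is positively homogeneous and satisfies (6).

### 5.1 Proofs of Main Results

**Proof of Theorem 1.** Write $\psi=\operatorname{oper}$, $m=\mathbb EX$ and $Y=X-m$. Fix $\varepsilon>0$ and set $M:=\|m\|+\varepsilon$. By Lemma 1, $q$ is Lipschitz. We show that both terms in (1) are at most $M$. Replacing $\psi$ by $-\psi$ replaces $q(u)$ by $-q(-u)$. It therefore suffices to treat the local term where $q(u)>M$, and the tail term as $u\to+\infty$.

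*Step 1: reduction to finite dimension.* Using (G1), choose $k$ such that $Y^*:=\sum_{i\ge k}Z_ie_i$ satisfies $\mathbb P(\|Y^*\|\le\varepsilon)\ge1/2$. Let $Q(x,\cdot)$ be the normal quantile function of $\psi(x+Y^*)$, and define

$$
\theta(w):=Q\Big(m+\sum_{i<k}w_ie_i,\ w_k\Big),\qquad w\in\mathbb R^k .
$$

By Lemma 1, $\theta$ is Lipschitz. Conditioning on the first $k-1$ coordinates shows that $\theta(W)$ has law $\nu$.

Apply (13) to $Y^*$ with $r=\varepsilon$, $v=0$, $x=m+\sum_{i<k}w_ie_i$ and $\tilde x=m+s\sum_{i<k}w_ie_i$. Since $\tilde x-sx=(1-s)m$, we obtain

$$
|\theta(sw)-s\theta(w)|\le M|s-1| \tag{7}
$$

for $0<s<1$. Replacing $(w,s)$ by $(sw,1/s)$ extends this to all $s>0$.

*Step 2: the local term.* Put

$$
J(t):=\mathbb E\big[(|W|^2-k)\,\mathbf 1\{\theta(W)>t\}\big].
$$

Let $g$ be a $C^1$ function that vanishes near $-\infty$, with $g'\ge0$ compactly supported. Differentiating the density of $sW$ gives

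$$
\frac d{ds}\Big|_{s=1}\mathbb E\,g(\theta(sW))=\mathbb E\big[(|W|^2-k)\,g(\theta(W))\big]=\int g'(t)J(t)\,dt .
$$

For $s>1$, (7) places $g(\theta(sW))$ between the two values $g(s\theta(W)\pm M(s-1))$. We compare the right derivatives of the three expectations at $s=1$. Since $g'$ is an arbitrary non-negative test function, this yields the inequalities of measures

$$
(t-M)\,\nu(dt)\le J(t)\,dt\le(t+M)\,\nu(dt). \tag{8}
$$

Thus $\nu$ has no atoms in $(M,\infty)$. It follows that $J$ is continuous there, and that $F(q(u))=\Phi(u)$ whenever $q(u)>M$.

Fix such a $u$. Integrate (8) over $(q(u_1),q(u_2)]$, divide by $u_2-u_1$, and let $u_1,u_2\to u$. Every limit point $\ell$ of the difference quotients of $q$ at $u$ then satisfies

$$
|q(u)-c(u)\,\ell|\le M,\qquad\text{where } c(u):=J(q(u))/\varphi(u). \tag{9}
$$

Taking $\ell=a(u)$ and $\ell=b(u)$ gives $a(u)>0$ and $b(u)/a(u)\le(q(u)+M)/(q(u)-M)$. This is the required bound on the local term.

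*Step 3: the tail when $\sup q>M$.* There is $\eta>0$ such that $q(u)\ge M+\eta$ for all large $u$. The set $D_u:=\{\theta>q(u)\}$ then has probability $1-\Phi(u)$. We claim that

$$
\mathbb E\big[|W|^2\,\big|\,W\in D_u\big]=u^2+O(\log u). \tag{10}
$$

For the upper bound, let $\beta=1-u^{-2}$, so that $\mathbb Ee^{\beta|W|^2/2}=u^k$. By Jensen's inequality,

$$
\frac\beta2\,\mathbb E\big[|W|^2\,\big|\,W\in D_u\big]\le\log\frac{u^k}{1-\Phi(u)}=\frac{u^2}2+O(\log u).
$$

For the lower bound, take $w\in D_u$ with $|w|\le u$. By (7), $\theta((1+u^{-2})w)>q(u)+\eta u^{-2}$. If $L>0$ is a Lipschitz constant of $\theta$, then $D_u$ contains the ball of radius $\eta u^{-2}/L$ around $(1+u^{-2})w$. On this ball the squared norm is at most $|w|^2+O(1)$. Hence, with $C$ independent of $u$ and $w$,

$$
e^{-u^2/2}\ge1-\Phi(u)\ge C^{-1}u^{-2k}e^{-|w|^2/2}.
$$

So $|w|^2\ge u^2-O(\log u)$ uniformly on $D_u$, which proves (10).

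Since $(1-\Phi(u))/\varphi(u)=u^{-1}+O(u^{-3})$, (10) gives $c(u)=u+o(1)$. As $q'$ is bounded, (9) yields $|q^\sharp(u)|\le M+o(1)$ at points of differentiability.

*Step 4: the tail when $\sup q\le M$.* By (G1), there is $v\in\mathbb R$ with $\Phi(v)\le\mathbb P(\|Y\|\le\varepsilon)$. Apply (13) to $Y$ with $x=\tilde x=m$ and $r=\varepsilon$, and let $s\uparrow1$. At points of differentiability,

$$
(v-u)q'(u)\le M-q(u),\qquad (u+v)q'(u)\le M+q(u).
$$

Together these say that $|q^\sharp(u)|\le M-vq'(u)$. The second inequality and $q\le M$ give $q'(u)\to0$. Hence $|q^\sharp(u)|\le M+o(1)$ again.

We have shown that $\delta(\nu)\le\|m\|+\varepsilon$, and $\varepsilon$ is arbitrary. ∎

**Proof of Theorem 2.** By Lemma 4, it suffices to find a separable Banach space, a Gaussian element $G$ of it with $\|\mathbb EG\|\le\mu$, and a homogeneous contraction $\psi$ such that $\psi(G)$ has law $\nu$.

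*Step 1: the case $\delta(\nu)=\mu=0$.* Let $R_d:=|W|/\sqrt d$, where $W$ has dimension $d$ and is independent of $Z$. Take the sequence $(r_k)_{k\ge1}$ of Lemma 3. By continuity of $A$ and $B$, choose $\eta_k\in(0,2^{-k}]$ such that every $p\in\mathcal R$ with $N(p-r_k)<\eta_k$ satisfies

$$
A(p,r_{k+1})\le1+2^{-k},\qquad B(p,r_{k+1})\le B(r_k,r_{k+1})+2^{-k}.
$$

Start with $p_0(u)=u$. For $k=1,2,\dots$, apply Lemma 2 to $(p_{k-1},r_k,\eta_k)$. This gives $S_k,p_k\in\mathcal R$ and an integer $d_k$ such that

$$
\widehat S_k\big(p_{k-1}(Z),R_{d_k}\big)\overset d=p_k(Z),\qquad N(p_k-r_k)<\eta_k,\qquad N(S_k-r_k\circ p_{k-1}^{-1})<\eta_k. \tag{11}
$$

For $k\ge2$, it follows that

$$
\|S_k'\|_\infty\le1+3\cdot2^{-k},\qquad\|S_k^\sharp\|_\infty\le B(r_{k-1},r_k)+3\cdot2^{-k}.
$$

Therefore $\Pi:=\prod_k\max(1,\|S_k'\|_\infty)$ is finite, and the positive numbers $b_k:=\|S_k^\sharp\|_\infty+2^{-k}$ are summable.

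Let $E$ be the separable Banach space of sequences $x=(z,y_1,y_2,\dots)$, with $z\in\mathbb R$ and $y_k\in\mathbb R^{d_k}$, for which

$$
\|x\|:=\Pi\Big(|z|+\sum_kb_k\frac{|y_k|}{\sqrt{d_k}}\Big)<\infty .
$$

Let $G$ have independent standard normal coordinates. Since $\mathbb E\|G\|\le\Pi(1+\sum_kb_k)<\infty$, it is a centered Gaussian element of $E$. Define

$$
\psi_0(x):=z,\qquad\psi_k(x):=\widehat S_k\big(\psi_{k-1}(x),\,|y_k|/\sqrt{d_k}\big).
$$

Iterating (6) shows that every $\psi_k$ is a homogeneous contraction. By (11) and independence, $\psi_k(G)\overset d=p_k(Z)$.

A diagonal argument on a countable dense subset of $E$ gives a subsequence of $(\psi_k)$ that converges pointwise on $E$ to a homogeneous contraction $\psi$. Also $p_k\to q$ pointwise, because $r_k\to q$ pointwise and $N(p_k-r_k)\to0$. Passing to the limit along the subsequence gives $\psi(G)\overset d=q(Z)$.

*Step 2: the case $\delta(\nu)<\mu$.* We factor $q$ through an element of $\mathcal R$.

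There is a point $u_*$ with $|q(u_*)|<\mu$. Otherwise, by continuity, $q\ge\mu$ everywhere or $q\le-\mu$ everywhere. In the first case $q^\sharp\ge\mu$ on the negative half-line, and in the second $q^\sharp\le-\mu$ on the positive half-line. Both contradict $\delta(\nu)<\mu$.

We next construct a continuous function $c$ such that

$$
|q-cq'|\le\mu\ \text{ a.e.},\qquad\operatorname{sign}c(u)=\operatorname{sign}(u-u_*). \tag{12}
$$

The following choices satisfy (12) locally.

- Near $u_*$, take $c(u)=u-u_*$.
- For large $|u|$, take $c(u)=u$.
- Near a point $u_1\ne u_*$ with $|q(u_1)|<\mu$, take a small constant of the required sign.
- Near a point $u_1$ with $|q(u_1)|\ge\mu$, take the constant $2q(u_1)/(a(u_1)+b(u_1))$.

In the last case, (1) forces $a(u_1)>0$, and monotonicity of $q$ gives the required sign. Moreover $|q(u_1)-c\ell|\le\delta(\nu)<\mu$ for every $\ell\in[a(u_1),b(u_1)]$, so (12) holds near $u_1$.

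Choose the neighborhoods in the last two cases bounded and at positive distance from $u_*$. Extract a finite subcover of $\mathbb R$, and combine the local choices by a partition of unity. Convex combinations preserve (12). The resulting $c$ equals $u-u_*$ near $u_*$, and equals $u$ for large $|u|$. Define

$$
p(u):=(u-u_*)\exp\int_{u_*}^u\Big(\frac1{c(v)}-\frac1{v-u_*}\Big)dv .
$$

Then $p$ is $C^1$, $p'>0$ and $p/p'=c$. Near each of $\pm\infty$, $p$ is a positive multiple of $u$. Hence $p\in\mathcal R$, and the law of $p(Z)$ has $\delta=0$. Step 1 supplies $(E,G,\psi)$ with $G$ centered and $\psi(G)\overset d=p(Z)$.

The function $S:=q\circ p^{-1}$ is Lipschitz, and $S^\sharp\circ p=q-cq'$ a.e. Thus $\|S^\sharp\|_\infty\le\mu$. Give $E\times\mathbb R$ the norm $(1+\|S'\|_\infty)\|x\|+\mu|\rho|$. By (6), the map $(x,\rho)\mapsto\widehat S(\psi(x),|\rho|)$ is a homogeneous contraction. The Gaussian element $(G,1)$ has a mean of norm $\mu$, and the map takes it to $S(\psi(G))\overset d=q(Z)$. ∎

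**Proof of Corollary 1.** By Theorems 1 and 2, the two classes are $\{\delta<\infty\}$ and $\{\delta=0\}$.

If $\delta(\nu)<\infty$, then $q$ is Lipschitz and $q^\sharp$ is essentially bounded. Conversely, let $q$ be Lipschitz with $|q^\sharp|\le M$ a.e. Wherever $|q(u)|>M$, we have

$$
|q(u)|-M\le|u|\,a(u)\le|u|\,b(u)\le|q(u)|+M .
$$

So the local term in (1) is at most $M$, which proves the first part.

The local term vanishes exactly when $a=b>0$ on the open set $\{q\ne0\}$. This means that $q$ is $C^1$ with positive derivative there, which proves the second part. ∎

**Proof of Corollary 2.** By Corollary 1, $q$ satisfies (4). Since $q$ is non-decreasing and takes positive values, $\sigma:=\sigma_+>0$. Also $\inf q\le0$, by (4) at $-\infty$. Thus $q$ is a $C^1$ diffeomorphism from $\{q>0\}$ onto $(0,\infty)$, and

$$
f(q(u))=\frac{\varphi(u)}{q'(u)},\qquad\frac{f(q(u))}{1-F(q(u))}=\frac{u+O(1/u)}{q'(u)}\quad(u\to\infty).
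$$

Inserting (4) gives (2).

Conversely, the same two identities hold for large $u$ whenever the density is continuous and positive near $+\infty$. Integrating (2) gives

$$
\frac{u^2}2+O(\log u)=\frac{q(u)^2}{2\sigma^2}+o(q(u)),
$$

so $q(u)=\sigma u+o(1)$. The second identity then gives $q'(u)=\sigma+o(1/u)$. Hence $q^\sharp\to0$. ∎

**Proof of Proposition 1.** Here $q=0$ on $(-\infty,u_0]$ and $q>0$ on $(u_0,\infty)$, where $u_0=\Phi^{-1}(p_0)$. When $f$ is continuous and positive, $q'=\varphi/f(q)$ on $(u_0,\infty)$. This is bounded near $u_0$ exactly when $\liminf_{t\downarrow0}f(t)>0$. Corollaries 1 and 2 now give the equivalence of parts 1 and 2.

Part 3 implies part 1 by taking $T=1$. Given part 1, let $Y_t$ be independent copies of the centered process $X$ of Theorem 2. Put $U(z,\kappa,Y)=-Y_{z,\kappa}$ for $\kappa\in[0,1]$, and $U(z,2,Y)=0$. Since $T^{-1/2}\sum_tY_t\overset d=X$, the statistic $\xi_T$ is distributed as $\max_z(\min_\kappa X_{z,\kappa})_+$. This has law $\nu$, because $\nu$ is carried by $[0,\infty)$. ∎

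**Proof of Proposition 2.** Let $\epsilon_1,\epsilon_2,\epsilon_3$ be independent symmetric signs. Define the three returns by

$$
Y^1=2+\epsilon_1,\qquad Y^2=2+\epsilon_2,\qquad Y^3=2+\frac{\epsilon_1+\epsilon_2}2+c\,\epsilon_3\mathbf 1\{\epsilon_1\ne\epsilon_2\},
$$

and let $\mathbb K$ be the edge that joins the first two assets. The covariance matrix is non-singular. Every portfolio return has mean $2$ and lies in $[1,3]$, so the criteria with $z\le0$ vanish.

For $z>0$, convexity gives a slope $s_z\in[0,1]$ such that

$$
(y-z)_+\le(1-z)_++s_z(y-1),\qquad y\in[1,3],
$$

with equality at $y=1$ and $y=3$. For $z\le1$, equality holds throughout and $s_z=1$. Taking expectations shows that the first asset dominates every portfolio, so spanning holds. Taking sample means, denoted by bars, shows that

$$
\xi_T=\sqrt T\,\big(\bar Y^3-\max(\bar Y^1,\bar Y^2)\big)_+ .
$$

The variables $\epsilon_3\mathbf 1\{\epsilon_1\ne\epsilon_2\}$ and $(\epsilon_1-\epsilon_2)/2$ are centered and uncorrelated, with variance $1/2$. Hence

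$$
\sqrt T\,\big(\bar Y^3-\max(\bar Y^1,\bar Y^2)\big)\rightsquigarrow2^{-1/2}(cZ_1-|Z_2|).
$$

The limit has no atom, so $\mathbb P(\xi_T>0)\to\mathbb P(cZ_1>|Z_2|)=\pi^{-1}\arctan c$. Subsampling critical values are non-negative, so rejection requires $\xi_T>0$. ∎

### 5.2 Auxiliary Lemmata

**Lemma 1.** *Let $Y$ be a centered Gaussian element of a separable Banach space $E$, and let $\psi$ be a homogeneous contraction. Let $Q(x,\cdot)$ be the normal quantile function of $\psi(x+Y)$. Then $Q$ is Lipschitz on $E\times\mathbb R$.*

*Suppose also that $\mathbb P(\|Y\|\le r)\ge\Phi(v)$ with $v\in\mathbb R$. For $x,\tilde x\in E$, $u\in\mathbb R$ and $0<s<1$, put $\Delta:=\|\tilde x-sx\|+(1-s)r$. Then*

$$
Q\big(\tilde x,\,su+(1-s)v\big)\le sQ(x,u)+\Delta,\qquad Q\big(\tilde x,\,su-(1-s)v\big)\ge sQ(x,u)-\Delta. \tag{13}
$$

*Proof.* Clearly $Q$ is 1-Lipschitz in $x$. Let $\sigma^2=\mathbb E\|Y\|^2$. Every $\ell$ in the dual unit ball satisfies $\sum_i\ell(e_i)^2\le\sigma^2$. Hence $w\mapsto\psi(x+\sum_{i\le n}w_ie_i)$ is $\sigma$-Lipschitz. Apply (G2) and let $n\to\infty$. Quantile functions converge at the continuity points of the monotone limit, so $Q(x,\cdot)$ is $\sigma$-Lipschitz.

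Let $A=\{y:\psi(x+y)\le Q(x,u)\}$ and $B=\{y:\|y\|\le r\}$. For $y\in A$ and $\tilde y\in B$,

$$
\psi\big(\tilde x+sy+(1-s)\tilde y\big)\le\psi\big(s(x+y)\big)+\Delta\le sQ(x,u)+\Delta .
$$

By (G3), the first inequality in (13) follows. The second follows by applying the first to $-\psi$ at $-u$, since the normal quantile function of $-\psi(x+Y)$ is $u\mapsto-Q(x,-u)$. ∎

**Lemma 2.** *Let $p,r\in\mathcal R$ and $\eta>0$. There are $S,\tilde p\in\mathcal R$ and an integer $d$ such that*

$$
\widehat S(p(Z),R_d)\overset d=\tilde p(Z),\qquad N(S-r\circ p^{-1})<\eta,\qquad N(\tilde p-r)<\eta .
$$

*Proof. Step 1: linear tails.* Put $S_0=r\circ p^{-1}\in\mathcal R$. By (4), we can write $S_0(t)=\sigma_\pm t+e(t)$ for $\pm t\ge1$, where $e(t)\to0$ and $te'(t)\to0$. Fix a smooth function $\chi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Set $D_n(t)=e(t)\chi(|t|/n)$, understood as zero for $|t|\le n$.

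Then $N(D_n)\to0$, and (5) gives $N(D_n\circ p)\le N(D_n)(1+N(p))\to0$. Fix $n$ so large that $S:=S_0-D_n$ lies in $\mathcal R$, $N(S-S_0)<\eta$, and $\bar r:=S\circ p$ satisfies $N(\bar r-r)<\eta/2$. For some $K>0$, the inverse $V:=S^{-1}$ is a multiple of $t$ on each of the half-lines $\{\pm t\ge K\}$.

*Step 2: densities.* The density $g$ of $p(Z)$ is bounded, continuous and positive. The densities of $\bar r(Z)$ and $\widehat S(p(Z),R_d)$ are

$$
f(t)=g(V(t))\,V'(t),\qquad f_d(t)=\mathbb E\big[g\big(R_dV(t/R_d)\big)\,V'(t/R_d)\big].
$$

The integrand is bounded, positive and jointly continuous in $(t,R_d)$, and $R_d\to1$ in probability. Hence $f_d$ is continuous and positive, and $f_d\to f$ uniformly on compact sets.

If $|t|\ge2K$ and $R_d\le|t|/K$, the integrand equals $f(t)$. The standard concentration bound $\mathbb P(R_d>x)\le e^{-d(x-1)^2/2}$, valid for $x\ge1$, therefore gives

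$$
|f_d(t)-f(t)|\le Ce^{-dt^2/(8K^2)},\qquad|t|\ge2K .
$$

Here and below, constants do not depend on $d$ or $t$. Since $\bar r$ is bi-Lipschitz, $f(t)\ge C^{-1}e^{-Ct^2}$. Consequently,

$$
\varepsilon_d:=\sup_t\,(1+t^2)\Big|\frac{f_d(t)}{f(t)}-1\Big|\longrightarrow0 .
$$

*Step 3: quantiles.* Let $F,F_d$ be the corresponding cdfs. Put $v=\Phi^{-1}\circ F=\bar r^{-1}$ and $v_d=\Phi^{-1}\circ F_d$, and write $\omega=\varepsilon_d/(1+t^2)$. For $t\ge0$ and large $d$, integrating the density bound over $(t,\infty)$ gives

$$
\big|\log(1-\Phi(v_d(t)))-\log(1-\Phi(v(t)))\big|\le2\omega .
$$

On $[v(0)-1,\infty)$, the normal hazard rate at $u$ is at least a positive constant times $1+|u|$. For large $d$, this gives first $|v_d-v|\le1$, and then

$$
(1+|v|)\,|v_d-v|\le C\omega .
$$

The same holds for $t\le0$, by using lower tails. Thus $\varphi(v)/\varphi(v_d)=1+O(\omega)$, and $v_d'=f_d/\varphi(v_d)=v'\,(1+O(\omega))$.

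The normal quantile function of $\widehat S(p(Z),R_d)$ is $\tilde p_d:=v_d^{-1}$. Since $|v(t)|\le C(1+|t|)$, it satisfies

$$
\tilde p_d'(v_d)=\frac1{v_d'}=\bar r'(v)+O(\omega),\qquad
\tilde p_d^\sharp(v_d)=t-\frac{v_d}{v_d'}=\bar r^\sharp(v)+O\Big(\frac{\varepsilon_d}{1+|t|}\Big).
$$

Hence $\tilde p_d\in\mathcal R$ for large $d$. Because $\bar r'$ and $\bar r^\sharp$ are uniformly continuous and $v_d\to v$ uniformly, $N(\tilde p_d-\bar r)\to0$. Take $\tilde p=\tilde p_d$ with $d$ large. ∎

**Lemma 3.** *If $\delta(\nu)=0$, there are $r_k\in\mathcal R$, $k\ge1$, such that $r_k\to q$ pointwise, $A(r_k,r_{k+1})\le1$, and $\sum_kB(r_k,r_{k+1})<\infty$.*

*Proof.* Let $L\ge1$ be a Lipschitz constant of $q$. Let $D$ be the boundary of the interval $\{q=0\}$, so that $D$ has at most two points. By (1), $q$ is $C^1$ outside $D$, $q'>0$ on $\{q\ne0\}$, and $q^\sharp\to0$ at $\pm\infty$.

For $0<s\le1/(4L)$, define

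$$
g_s(u):=\max\Big\{q'(u),\ L\big(1-s^{-2}\operatorname{dist}(u,D)\big)_+\Big\},
$$

with $g_s=L$ on $D$, and $g_s=q'$ if $D$ is empty. This function is continuous in $u$ and non-decreasing in $s$. Also $e_s:=\int(g_s-q')\le2Ls^2\le s/2$. With $\beta(u)=(1-|u|)_+$, set

$$
q_s(u):=q(u)+su+\int_{-\infty}^u\big(g_s-q'-e_s\beta\big).
$$

Then $q_s$ is $C^1$ and

$$
g_s+s/2\le q_s'\le g_s+s .
$$

Outside a compact interval $I$ that does not depend on $s$, we have $q_s=q+su$, and so $q_s^\sharp=q^\sharp$. Hence $q_s\in\mathcal R$. Moreover $q_s\to q$ locally uniformly as $s\to0$.

For $0<\tilde s\le s/2$, the ratio $\rho:=q_{\tilde s}'/q_s'$ lies in $(0,1]$, so $A(q_s,q_{\tilde s})\le1$. By (5),

$$
B(q_s,q_{\tilde s})=\sup|q_{\tilde s}-\rho q_s|=\sup|q_{\tilde s}^\sharp-\rho q_s^\sharp| ,
$$

and the two expressions inside the suprema agree pointwise. We show that $B(q_s,q_{\tilde s})\to0$ as $s\to0$, uniformly in $\tilde s\le s/2$.

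Given $\eta>0$, choose a compact interval $I'\supseteq I$ outside which $|q^\sharp|\le\eta$. Outside $I'$, the second expression equals $(1-\rho)|q^\sharp|\le\eta$. On $I'$, the first equals $(1-\rho)|q|+o(1)$ uniformly, which is at most $\eta+o(1)$ where $|q|\le\eta$. The compact set $I'\cap\{|q|\ge\eta\}$ does not meet $D$. On that set, $q'$ is bounded away from zero and $g_s=q'$ for small $s$, so $\rho\to1$ uniformly. This proves the convergence.

We can therefore choose $s_k$ with $s_{k+1}\le s_k/2$ and $B(q_{s_k},q_{s_{k+1}})\le2^{-k}$. Set $r_k=q_{s_k}$. ∎

Sup-inf representations of Lipschitz homogeneous functions by linear ones are classical; see Evans and Souganidis (1984) and Castellani (2000). The last lemma adapts this idea to obtain a continuous process with constant variance.

**Lemma 4.** *Let $G$ be a Gaussian element of a separable Banach space $E$, and let $\psi$ be a homogeneous contraction. On an extension of the probability space, there is a continuous Gaussian process $X$ on $[0,1]^2$, with constant positive variance and $\|\mathbb EX\|\le\|\mathbb EG\|$, such that $\max_\lambda\min_\kappa X_{\lambda,\kappa}=\psi(G)$.*

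*Proof.* Let $B^*$ be the dual unit ball with the weak\* topology. Take a sequence $(x_i)$ dense in the unit ball of $E$. The map $\ell\mapsto(2^{-i}\ell(x_i))_i$ identifies $B^*$, affinely and homeomorphically, with a compact convex subset of Hilbert space.

Let $\mathcal C$ be the family of non-empty compact convex sets $C\subseteq B^*$ such that $\min_{\ell\in C}\ell(x)\le\psi(x)$ for all $x\in E$. For each $x_0\in E$, the set

$$
C(x_0):=\{\ell\in B^*:\ell(x_0)\ge\psi(x_0)\}
$$

belongs to $\mathcal C$. Indeed, it is non-empty because $\psi(x_0)\le\|x_0\|$, and the minimax theorem gives

$$
\min_{\ell\in C(x_0)}\ell(x)=\min_{\ell\in B^*}\sup_{t\ge0}\big[\ell(x-tx_0)+t\psi(x_0)\big]=\sup_{t\ge0}\big[\psi(tx_0)-\|x-tx_0\|\big]\le\psi(x).
$$

Taking $x_0=x$ shows that

$$
\psi(x)=\max_{C\in\mathcal C}\ \min_{\ell\in C}\ \ell(x).
$$

The family $\mathcal C$ is compact in the Hausdorff metric and is closed under Minkowski convex combinations. Every non-empty compact metric space is a continuous image of the Cantor set. Interpolating linearly across the gaps of that set, we obtain continuous surjections from $[0,1]$,

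$$
\lambda\mapsto(C_\lambda,\alpha_\lambda,\beta_\lambda)\in\mathcal C\times[0,2\pi]^2,\qquad\kappa\mapsto(\ell_\kappa,\gamma_\kappa)\in B^*\times[0,2\pi].
$$

Let $\ell_{\lambda,\kappa}$ be the point of $C_\lambda$ nearest to $\ell_\kappa$ in the Hilbert metric. By uniqueness and compactness, it is jointly continuous in $(\lambda,\kappa)$. By dominated convergence, so is $v_{\lambda,\kappa}:=\operatorname{Var}\ell_{\lambda,\kappa}(G)$.

Choose $\tau>\max v_{\lambda,\kappa}$. Let $Z_1,\dots,Z_4$ be independent standard normal variables, independent of $G$. Define

$$
H_{\lambda,\kappa}:=\cos\gamma_\kappa\,(Z_1\cos\alpha_\lambda+Z_2\sin\alpha_\lambda)+\sin\gamma_\kappa\,(Z_3\cos\beta_\lambda+Z_4\sin\beta_\lambda),
$$

$$
X_{\lambda,\kappa}:=\ell_{\lambda,\kappa}(G)+\sqrt{\tau-v_{\lambda,\kappa}}\;H_{\lambda,\kappa}.
$$

This process is continuous and Gaussian, with variance $\tau$ and $\|\mathbb EX\|\le\|\mathbb EG\|$.

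Fix an outcome. For any $\lambda$, choose $\kappa$ so that $\ell_\kappa$ minimizes $\ell(G)$ over $C_\lambda$ and $\gamma_\kappa$ makes $H_{\lambda,\kappa}$ vanish. This shows that $\min_\kappa X_{\lambda,\kappa}\le\psi(G)$. Now choose $\lambda$ so that $C_\lambda=C(G)$ and both brackets in $H_{\lambda,\kappa}$ vanish. Then $X_{\lambda,\kappa}\ge\psi(G)$ for every $\kappa$. ∎
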